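\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\eq}{\triangleq}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rk}{\mathop{\mathrm{rk}}}

\begin{document}

\begin{center}
{\Large\bf Improved Bounds for Almost Cover-Free Codes and Designs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.}\quad In an almost cover-free $(s,\ell)$-code, the disjunction of a typical set of $s$ codewords covers no conjunction of $\ell$ other codewords. D'yachkov, Vorobyev, Polyanskii and Shchukin proved that, for fixed $\ell\ge2$ and $s\to\infty$, the capacity of such codes is at least $(1+o(1))(\ell/e)^\ell\log_2e/(\ell s^\ell)$. For every $\ell\ge2$ we replace $(\ell/e)^\ell$ by the strictly larger constant $\kappa_\ell=\max_{\lambda>0}\{-\lambda^\ell\ln(1-e^{-\lambda})\}$. The construction uses hyperplanes of a finite projective space. For any fixed error probability in $(0,1)$ it gives codes of every size $t$ and of length $(1+o(1))\,\ell\kappa_\ell^{-1}s^\ell\ln t$. A converse valid for arbitrary codes shows that this length is asymptotically optimal when $s\ln^2s\le t\le s^{1+o(1)}$. For the capacity, where $t\to\infty$ before $s$, a gap remains, and we narrow it from above as well. We also prove the conjecture that the capacity of almost cover-free $(s,\ell)$-designs equals $1/(s\ell)$.

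\medskip

{\sl Index terms}.\quad {\sf Almost cover-free codes, nonadaptive group testing, capacity, concatenated codes, finite projective spaces, second moment method}.

\section{Statement of Problem and Results}

\subsection{Notations and Definitions}

We follow the terminology of~\cite{dvps}. We write $\eq$ for equality by definition, $[t]\eq\{1,\dots,t\}$, and $h$ for the binary entropy function in bits. A {\em code} of length $N$ and size $t$ is a binary $N\times t$ matrix $X=\|x_i(j)\|$. Its columns $\x(1),\dots,\x(t)$ are the {\em codewords}. The symbols $\bigvee$ and $\bigwedge$ stand for componentwise disjunction and conjunction, and $\succeq$ for the componentwise order.

\medskip
\textbf{Definition 1.}~\cite{dvps}\quad Let $t\ge s+\ell$. An $s$-set $S\subset[t]$ is {\em bad} for $X$ if
$$
\bigvee_{j\in S}\x(j)\succeq\bigwedge_{j\in L}\x(j)
$$
for some $\ell$-set $L\subset[t]\setminus S$, and {\em good} otherwise. If the fraction of bad $s$-sets is at most $\epsilon$, then $X$ is a {\em CF $(s,\ell,\epsilon)$-code}. We denote by $N_\epsilon(t,s,\ell)$ the least length of such a code of size~$t$.

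\medskip
\textbf{Definition 2.}~\cite{dvps}\quad Let $\epsilon(s,\ell,R,N)$ be the least fraction of bad sets in a code of length $N$ and size $\lceil2^{RN}\rceil$. The {\em error exponent} and the {\em capacity} are
$$
\mathbf E(s,\ell,R)\eq\limsup_{N\to\infty}\frac{-\log_2\epsilon(s,\ell,R,N)}{N},\qquad
C(s,\ell)\eq\sup\{R:\ \mathbf E(s,\ell,R)>0\}.
$$

\subsection{Known Bounds on $C(s,\ell)$}

The main result of~\cite{dvps} is a lower bound $C(s,\ell)\ge\underline C(s,\ell)$ obtained from random constant weight codes. Here $\underline C(s,\ell)=\ell^{-1}\max_Q\mathcal D(Q)$, where $2^{-N(\mathcal D(Q)+o(1))}$ is the probability that the conjunction of $\ell$ independent uniformly random words of weight $\lfloor QN\rfloor$ vanishes on a fixed set of $\lceil(1-Q)^sN\rceil$ positions. An upper bound of the same order in $s$ was found later by Polyansky~\cite{pol}. For fixed $\ell\ge2$ and $s\to\infty$ these two results, which are the best we know of, read
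\begin{equation}\label{old}
\frac{\log_2e}{\ell\,s^\ell}\Big(\frac\ell e\Big)^{\ell}(1+o(1))\le\underline C(s,\ell)\le C(s,\ell)\le\frac{e}{s^\ell}\Big(\frac\ell e\Big)^{\ell}(1+o(1)).
\end{equation}
The first inequality is derived in~\cite{dvps} from one particular choice of $Q$. In the Appendix we check that no other choice does better.

\medskip
\textbf{Proposition 1.}\quad{\em For fixed $\ell\ge2$ and $s\to\infty$, the first inequality in~\eqref{old} is an asymptotic equality.}

\subsection{Lower Bound on $C(s,\ell)$}

Put
\begin{equation}\label{kappa}
g(\lambda)\eq-\ln(1-e^{-\lambda}),\qquad \kappa_\ell\eq\max_{\lambda>0}\lambda^\ell g(\lambda).
\end{equation}
Since $g(\ell)>e^{-\ell}$, we have $\kappa_\ell>(\ell/e)^\ell$. In Section~\ref{S1} we prove

\medskip
\textbf{Theorem 1.} (Lower bound on the capacity.)

\textbf{Claim 1.}\quad{\em Let $s\ge1$, $\ell\ge2$, let $q$ be a prime power, and put
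$$
n\eq\frac{q^{\ell+1}-1}{q-1},\qquad \theta\eq1-\Big(1-\frac{q^\ell-1}{q^{\ell+1}-1}\Big)^s.
$$
For all $k\ge1$ and $t\ge s+\ell$ there is a code of length $kn$ and size $t$ whose fraction of bad sets is at most $t^\ell\theta^k$. Consequently,}
$$
\mathbf E(s,\ell,R)\ge\frac{-\log_2\theta}{n}-\ell R,\qquad C(s,\ell)\ge\frac{-\log_2\theta}{\ell n}.
$$

\textbf{Claim 2.}\quad{\em For fixed $\ell\ge2$ and $s\to\infty$,
\begin{equation}\label{new}
C(s,\ell)\ge\frac{\log_2e}{\ell\,s^\ell}\,\kappa_\ell\,(1+o(1)).
\end{equation}
If $0<\epsilon<1$ is also fixed, then, uniformly in $t\ge s+\ell$,}
\begin{equation}\label{len}
N_\epsilon(t,s,\ell)\le(1+o(1))\,\frac{\ell}{\kappa_\ell}\,s^\ell\ln t.
\end{equation}

By Proposition~1, the bound~\eqref{new} exceeds $\underline C(s,\ell)$ in the leading term for every $\ell\ge2$. The gain is about $8.2\%$ for $\ell=2$ and $2.7\%$ for $\ell=3$, and it tends to zero as $\ell$ grows. Its source is that a conjunction of random constant weight words can be atypically light, whereas $\ell$ hyperplanes of an $\ell$-dimensional projective space always have a common point.

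Concatenated superimposed codes go back to Kautz and Singleton~\cite{ks}. An algebraic inner code was combined with a random outer code by K\"orner and Marton~\cite{km} for perfect hashing, and by Das and M\'esz\'aros~\cite{dm} for covering arrays. The latter construction is the closest to ours. Blocks of tests defined by affine functions are also used for learning graphs in~\cite{ta}. For $\ell=1$ one has $\kappa_1=\ln^22$, and~\eqref{new} turns into the bound $(1+o(1))\ln2/s$ of~\cite{ld}.

\subsection{Optimality of the Constant $\kappa_\ell$}

The next theorem applies to all codes. It shows that no smaller constant can stand in~\eqref{len}. Its proof, in Section~\ref{S2}, is the main technical part of the paper.

\medskip
\textbf{Theorem 2.} (Lower bound on the length.)\quad{\em Fix $\ell\ge2$ and $0<\epsilon<1$. As $s\to\infty$, uniformly in $t\ge s\ln^2s$,
\begin{equation}\label{conv}
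N_\epsilon(t,s,\ell)\ge(1-o(1))\,\frac{\ell}{\kappa_\ell}\,s^\ell\ln s.
\end{equation}
Hence $N_\epsilon(t,s,\ell)=(1+o(1))\,\ell\kappa_\ell^{-1}s^\ell\ln t$ whenever $s\ln^2s\le t\le s^{1+o(1)}$, and}
$$
\lim_{s\to\infty}\ \sup_{t\ge s+\ell}\ \frac{N_\epsilon(t,s,\ell)}{s^\ell\ln t}=\frac{\ell}{\kappa_\ell}.
$$

In ordinary group testing ($\ell=1$), converses with the constant $\ln^22$ are due to M\'ezard and Toninelli~\cite{mt} and to Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{cghl}. From~\cite{cghl} we borrow the reduction to codes of size close to~$s$. The argument there relies on items whose neighbourhoods are far apart, and a code has at most $t$ disjoint neighbourhoods. To get the factor $\ell$ in~\eqref{conv} we need about $t^\ell$ sets $L$, so we have to control their dependence.

\subsection{Upper Bound on $C(s,\ell)$}

Theorem~2 does not bound the capacity, in which $t\to\infty$ while $s$ is fixed. For that regime we prove in Section~\ref{S3}

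\medskip
\textbf{Theorem 3.} (Upper bound on the capacity.)\quad{\em For all $s\ge1$ and $\ell\ge2$,
$$
C(s,\ell)\le\overline C(s,\ell)\eq\frac1s\max_{0\le Q\le1}Q^{\ell-1}h\big((1-Q)^s\big)\le\frac{\omega_\ell}{s^\ell},
$$
where}
$$
\omega_\ell\eq\max_{\lambda>0}\lambda^{\ell-1}h(e^{-\lambda})\le\Big(1+\frac e{2\ell}\Big)\Big(\frac\ell e\Big)^\ell\log_2e.
$$

Since $(1+e/4)\log_2e<e$, this improves the upper bound in~\eqref{old} for every $\ell\ge2$. The limiting ratio of the upper bound to the lower bound drops from $\ell e\ln2\approx1.88\,\ell$ to less than $\ell+e/2$. The exact asymptotics of $C(s,\ell)$ remains open. The table gives the coefficients of $s^{-\ell}$, rounded to three decimals.

\begin{center}
\begin{tabular}{c|cc|cc}
 &\multicolumn{2}{c|}{lower bounds}&\multicolumn{2}{c}{upper bounds}\\
$\ell$ & \cite{dvps} & Theorem 1 & Theorem 3 & \cite{pol}\\ \hline
2 & 0.390 & 0.422 & 1.166 & 1.472\\
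3 & 0.646 & 0.664 & 2.593 & 3.654\\
4 & 1.691 & 1.707 & 8.481 & 12.745
\end{tabular}
\end{center}

\subsection{Almost Cover-Free Designs}

A {\em superset} $\p$ is an unordered collection of $s$ disjoint $\ell$-subsets of $[t]$. Its {\em outcome} is the vector $\mathbf r(\p,X)\eq\bigvee_{P\in\p}\bigwedge_{j\in P}\x(j)$.

\medskip
\textbf{Definition 3.}~\cite{dvps}\quad A superset is {\em bad} for $X$ if another superset has the same outcome. The capacity $\hat C(s,\ell)$ of almost cover-free designs is obtained from Definition~2 by counting bad supersets instead of bad sets.

\medskip
In~\cite{dvps} it is shown that $C(s,\ell)\le\hat C(s,\ell)\le1/(s\ell)$, and the second inequality is conjectured to be an equality. The case $\ell=1$ is Malyutov's theorem~\cite{mal}, and the rate $1/(s\ell)$ is reached with two stages of tests in~\cite{multi}. In Section~\ref{S4} we confirm the conjecture.

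\medskip
\textbf{Theorem 4.} (Capacity of designs.)\quad{\em For all $s,\ell\ge2$ we have $\hat C(s,\ell)=1/(s\ell)$.}

\medskip
The proof is the usual random coding argument for screening experiments~\cite{mal,mm}, together with one application of Shearer's inequality.

\section{Proof of Theorem 1}\label{S1}

\textbf{Proof of Claim 1.}\quad The projective space $PG(\ell,q)$ has $n$ points. A uniformly random hyperplane passes through a given point with probability $(q^\ell-1)/(q^{\ell+1}-1)$. Let each codeword consist of $k$ blocks of length $n$, each block being the incidence vector of a uniformly random hyperplane. All $kt$ hyperplanes are chosen independently.

Fix disjoint sets $S$ and $L$ of sizes $s$ and $\ell$, and condition on the codewords indexed by $L$. A system of $\ell$ homogeneous linear equations in $\ell+1$ unknowns has a nonzero solution. So in each block we can choose a point lying on all $\ell$ hyperplanes of $L$. If the disjunction over $S$ covers the conjunction over $L$, then in every block the chosen point lies on one of the $s$ hyperplanes of $S$. These $k$ events are independent, and each has probability $\theta$. Summing over $L$, we see that the expected fraction of bad sets is at most $t^\ell\theta^k$. Some code therefore satisfies this bound.

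For an arbitrary length $N$, take $k=\lfloor N/n\rfloor$ and $t=\lceil2^{RN}\rceil$, and append zero rows. This gives the bounds on $\mathbf E(s,\ell,R)$ and $C(s,\ell)$. $\qquad\square$

\medskip
\textbf{Proof of Claim 2.}\quad Let $\lambda$ attain the maximum in~\eqref{kappa}. By the prime number theorem there is a prime $q=(1+o(1))s/\lambda$. Then $n=(1+o(1))(s/\lambda)^\ell$ and $-\ln\theta\to g(\lambda)$, which gives~\eqref{new}. For~\eqref{len}, take $k=\lceil\ln(t^\ell/\epsilon)/(-\ln\theta)\rceil$ and note that $\ln t\ge\ln s\to\infty$. $\qquad\square$

\section{Proof of Theorem 2}\label{S2}

The last two assertions follow from~\eqref{len} and~\eqref{conv}, so we prove~\eqref{conv}. Fix $0<\delta<1/4$, put
$$
\Lambda\eq\ln s,\qquad\eta\eq1/\ln\Lambda,
$$
and let $X$ be a code of size $t\ge s\Lambda^2$ and length
\begin{equation}\label{N}
N\le(1-4\delta)\,\ell\,\kappa_\ell^{-1}s^\ell\Lambda.
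\end{equation}
We show that the fraction of good sets is $o(1)$. Throughout, $s$ is large, and all asymptotic estimates depend on $\ell$ and $\delta$ only.

A good set stays good in every subcode containing it. By averaging over subcodes, we may assume that $t=\lceil s\Lambda^2\rceil$. We identify row $i$ with the set $A_i\eq\{v\in[t]:x_i(v)=1\}$ and call the $\ell$-subsets of $[t]$ {\em tuples}. A set $S$ {\em blocks} a tuple $L$ if $S\cap L=\varnothing$ and $S$ meets every row containing $L$. Thus an $s$-set is bad exactly when it blocks a tuple.

\medskip
{\em Step 1. The random set.}\quad Let $S_0$ consist of $\lceil\eta s\rceil$ independent uniform elements of $[t]$. Independently, attach to the elements $v\in[t]$ independent Poisson processes on the time interval $[0,1]$, each of rate
$$
\nu\eq(1-2\eta)s/t.
$$
Let $S_1$ be the set of elements with at least one arrival. By Chebyshev's inequality, $|S_0\cup S_1|\le s$ with probability $1-o(1)$. On this event, complete $S_0\cup S_1$ to an $s$-set uniformly at random. By symmetry the result is a uniform $s$-set. The added elements meet a given tuple with probability at most $\ell s/(t-s)=o(1)$. It therefore suffices to prove that $S_0\cup S_1$ blocks some tuple with probability $1-o(1)$.

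\medskip
{\em Step 2. A regular family of tuples.}\quad Put $r\eq2\eta^{-2}t/s=\Lambda^{2+o(1)}$. Call row $i$ {\em short} if $|A_i|\le r$, and {\em long} otherwise. Let $T(L)$ be the set of short rows containing the tuple $L$. Call an element {\em popular} if it lies in more than $Nr\Lambda/t$ short rows. There are at most $t/\Lambda$ popular elements. Consider the following conditions on a tuple $L$:
\begin{itemize}
\item[(a)] $S_0\cap L=\varnothing$, and $S_0$ meets every long row containing $L$;
\item[(b)] $L$ has no popular element;
\item[(c)] $|T(L)|\le\Lambda^2$.
\end{itemize}
A uniformly random tuple lies in $A_i$ with probability at most $(|A_i|/t)^\ell$. Hence the expected number of long rows that contain it and miss $S_0$ is at most
$$
Ns^{-\ell}\max_{\lambda\ge2\eta^{-2}}\lambda^\ell e^{-\eta\lambda}=O(\Lambda\cdot\eta^{-2\ell}\Lambda^{-2})=o(1).
$$
Also, the mean of $|T(L)|$ is at most $N(r/t)^\ell\le\Lambda^{1+o(1)}$. By Markov's inequality, with probability $1-o(1)$ over $S_0$ all but an $o(1)$ fraction of the tuples satisfy (a)--(c). Fix such an $S_0$ from now on.

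Start with the tuples satisfying (a)--(c). As long as some short row contains at least one but fewer than $\Lambda^{2\ell-3/2}$ of the remaining tuples, delete those tuples. Each row is used at most once, so at most $N\Lambda^{2\ell-3/2}=o(t^\ell)$ tuples are lost. The surviving family $\F$ has $(1-o(1))t^\ell/\ell!$ members.

\medskip
{\em Step 3. Weights and costs.}\quad From now on we consider only short rows containing a member of $\F$. For such a row, let $B_i$ be the set of its non-popular elements and let $f_i$ be the number of members of $\F$ in it. All these members lie in $B_i$. Put
$$
r_i\eq|B_i|,\qquad\alpha_i\eq\frac{\ell!\,f_i}{r_i^\ell}\le1,\qquad\lambda_i\eq(1-\eta)\nu r_i.
$$
Since $f_i\ge\Lambda^{2\ell-3/2}$, we have $r_i^{\ell-1}/f_i\le\Lambda^{-1/2+o(1)}$ and $r_i\ge f_i^{1/\ell}\ge\Lambda^{5/4}$. Therefore
\begin{equation}\label{reg}
\ell\le\ell/\alpha_i\le\eta r_i,\qquad\lambda_i\ge1/\Lambda.
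\end{equation}
We weight the elements of a row according to how often the members of $\F$ in that row use them:
$$
b_i(v)\eq\frac{r_i}{\ell f_i}\,\big|\{L^*\in\F:\ v\in L^*\subset B_i\}\big|.
$$
For $L\in\F$ and $F\subset[t]$, let $\rk(L,F)$ be the maximum of $|L^*\cap F|$ over all $L^*\in\F$ lying in a common short row with $L$. If $T(L)=\varnothing$, let it be $0$. An element lies in at most $r_i^{\ell-1}/(\ell-1)!$ tuples inside $B_i$. This fact and double counting give, for $i\in T(L)$,
\begin{equation}\label{b}
b_i(v)\le\frac1{\alpha_i},\qquad\sum_{v\in B_i}b_i(v)=r_i,\qquad\sum_{v\in F}b_i(v)\le\frac{\rk(L,F)}{\ell}\,r_i.
\end{equation}

Define the {\em cost} of $L\in\F$ as $c(L)\eq\sum_{i\in T(L)}g(\lambda_i)/\alpha_i$. By~\eqref{kappa} and~\eqref{N}, its mean over $\F$ is
$$
\frac1{\ell!\,|\F|}\sum_ir_i^\ell\,g(\lambda_i)=\frac{1+o(1)}{s^\ell}\sum_i\lambda_i^\ell\,g(\lambda_i)\le(1-4\delta+o(1))\,\ell\Lambda.
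$$
By Markov's inequality, the family
$$
\G\eq\{L\in\F:\ c(L)\le(1-3\delta)\ell\Lambda\}
$$
has at least $(\delta-o(1))|\F|\ge s^\ell$ members.

\medskip
{\em Step 4. Overlaps of neighbourhoods.}\quad For $L\in\G$ put $V(L)\eq L\cup\bigcup_{i\in T(L)}B_i$. This set has at most $\Lambda^5$ elements, and none of them is popular. We enclose all overlaps of $V(L)$ with other such sets in a few small sets, by a variant of the kernel method of F\"uredi~\cite{fur}.

For $K\subset[t]$ let $d(K)$ be the number of $L\in\G$ with $K\subset V(L)$. If $d(K)>0$, put
$$
\overline K\eq\{v\in[t]:\ d(K\cup\{v\})\ge s^{-\delta}d(K)\}.
$$
Since $\sum_vd(K\cup\{v\})\le\Lambda^5d(K)$, we have $|\overline K|\le s^\delta\Lambda^5$. The collection
$$
\K(L)\eq\{\overline K:\ K\subset V(L),\ |K|\le(\ell+1)/\delta\}
$$
has at most $\Lambda^{O(1)}$ members. We claim that for any $L,L'\in\G$,
\begin{equation}\label{ker}
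V(L)\cap V(L')\subset F\quad\text{for some }F\in\K(L)\cap\K(L').
\end{equation}
Indeed, start with $K=\varnothing$. While $V(L)\cap V(L')$ has an element outside $\overline K$, add that element to $K$. Each step divides $d(K)$ by more than $s^\delta$, and $1\le d(K)\le s^{\ell+1}$ throughout. So the process stops after at most $(\ell+1)/\delta$ steps, and we take $F=\overline K$.

\medskip
{\em Step 5. The second moment.}\quad In the Appendix we prove

\medskip
\textbf{Lemma 1.}\quad{\em There are random variables $Y_L\ge0$, $L\in\G$, with the following properties.
\begin{itemize}
\item[\rm(i)] $Y_L$ depends only on the arrivals at elements of $V(L)$. If $Y_L>0$, then $S_0\cup S_1$ blocks $L$.
\item[\rm(ii)] $\Ex Y_L\ge\delta/2$.
\item[\rm(iii)] If $L,L'\in\G$ and $V(L)\cap V(L')\subset F\in\K(L)$, then
$\Ex[Y_LY_{L'}]\le s^{(1-2\delta)\rk(L,F)+o(1)}$.
\end{itemize}}

Let $Y\eq\sum_{L\in\G}Y_L$. By (i), $Y_L$ and $Y_{L'}$ are independent when $V(L)$ and $V(L')$ are disjoint. So the variance of $Y$ is at most twice the sum of $\Ex[Y_LY_{L'}]$ over the unordered pairs with $V(L)\cap V(L')\ne\varnothing$, the pairs $L=L'$ included. For each such pair choose $F$ by~\eqref{ker}, and name the two tuples so that
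$$
j\eq\rk(L,F)\le\rk(L',F).
$$
We fix $L$ and $F\in\K(L)$, and hence $j$, and count the possible $L'$.

Suppose that $j=0$. A non-popular element belongs to $V(L')$ for at most $t^{\ell-1}+(Nr\Lambda/t)r^\ell\le s^{\ell-1+o(1)}$ tuples $L'$. Since $V(L')$ meets $V(L)$, property (iii) shows that these pairs contribute at most $s^{\ell-1+o(1)}$.

Suppose that $j\ge1$. Then $L'$ shares a short row with some $L^*\in\F$ such that $|L^*\cap F|\ge j$. There are at most $|F|^jt^{\ell-j}$ choices for $L^*$, then at most $\Lambda^2$ for the row by (c), and then at most $r^\ell$ for $L'$. This makes at most $s^{\ell-j+\delta j+o(1)}$ tuples. By (iii) they contribute at most $s^{\ell-\delta j+o(1)}$.

Summing over $L$ and $F$, we find that the variance of $Y$ is at most $|\G|\,s^{\ell-\delta+o(1)}=o(|\G|^2)$. By (ii), $\Ex Y\ge\delta|\G|/2$. Chebyshev's inequality now gives $Y>0$ with probability $1-o(1)$. In view of (i) and Step~1, the theorem follows. $\qquad\square$

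\section{Proof of Theorem 3}\label{S3}

As in the recursive bounds for cover-free codes~\cite{leb}, the idea is to restrict attention to the rows in which $\ell-1$ codewords equal~$1$. In the Appendix we prove

\medskip
\textbf{Lemma 2.}\quad{\em Let $\y_1,\dots,\y_s,\x_1,\dots,\x_\ell$ be independent words with an arbitrary common distribution on $\{0,1\}^N$. Put $\y\eq\bigvee_j\y_j$ and $\Phi\eq\Pr\{\y\succeq\bigwedge_j\x_j\mid\y\}$. Then $\Ex[-\log_2\Phi]\le N\,\overline C(s,\ell)$.}

\medskip
Apply the lemma to codewords with independent uniform indices in a CF $(s,\ell,\epsilon)$-code of size $t>s^2\ell$. With probability at least $(1-\epsilon)(1-s^2/t)$, the indices of $\y_1,\dots,\y_s$ are distinct and form a good set $S$. In that case $\bigwedge_j\x_j$ can be covered only if one of its indices lies in $S$. This remains true when indices repeat, because extending them to an $\ell$-set outside $S$ only decreases the conjunction. Thus $\Phi\le s\ell/t$ in that case, and
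$$
(1-\epsilon)\Big(1-\frac{s^2}t\Big)\log_2\frac t{s\ell}\le N\,\overline C(s,\ell).
$$
If $\mathbf E(s,\ell,R)>0$, we can take $t=\lceil2^{RN}\rceil$ and $\epsilon\to0$ along a sequence of lengths $N\to\infty$. Hence $R\le\overline C(s,\ell)$.

Writing $1-Q=e^{-\lambda/s}$, we have $Q\le\lambda/s$, and so $\overline C(s,\ell)\le\omega_\ell/s^\ell$. Finally, the inequalities $h(a)\le a\log_2(e/a)$ and $(1-1/\ell)^{\ell-1}\le1/2$ give
$$
\frac{\omega_\ell}{\log_2e}\le\max_{\lambda>0}\,(\lambda^\ell+\lambda^{\ell-1})e^{-\lambda}\le\Big(\frac\ell e\Big)^\ell+\Big(\frac{\ell-1}e\Big)^{\ell-1}\le\Big(1+\frac e{2\ell}\Big)\Big(\frac\ell e\Big)^\ell.\qquad\square
$$

\section{Proof of Theorem 4}\label{S4}

The inequality $\hat C(s,\ell)\le1/(s\ell)$ is in~\cite[Theorem 2]{dvps}. Fix $0<R<1/(s\ell)$ and $0<\delta<1/(s\ell)-R$, and let $t=\lceil2^{RN}\rceil$. Let the entries of $X$ be independent and equal to $1$ with probability $Q$, where $(1-Q^\ell)^s=1/2$. It suffices to show that a fixed superset $\p$ is bad with probability exponentially small in $N$.

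Let $V$ be the union of the sets in $\p$. Let $\zeta=(\zeta_v)_{v\in V}$ be one row of $X$ restricted to $V$, and let $\rho$ be the outcome of $\p$ in that row. The Shannon entropies are $H(\rho)=1$ and $H(\zeta\mid\rho)=s\ell\,h(Q)-1$.

Shearer's inequality~\cite{cgfs} states that $\sum_kH(\zeta_{J_k}\mid\rho)\ge aH(\zeta\mid\rho)$ whenever the sets $J_k$ cover each element of $V$ at least $a$ times. Apply it to the images of a set $J\subset V$ under all permutations of $V$ preserving $\p$. These permutations act transitively on $V$ and preserve the law of $(\zeta,\rho)$. We obtain $H(\zeta_J\mid\rho)\ge|J|h(Q)-|J|/(s\ell)$, that is,
\begin{equation}\label{sh}
H(\rho\mid\zeta_J)\ge1-\frac{|J|}{s\ell}.
\end{equation}
Let $\hat H_J$ be the same conditional entropy computed from the empirical distribution of the $N$ rows. By Hoeffding's inequality and the continuity of entropy, the event that $\hat H_J\ge H(\rho\mid\zeta_J)-\delta$ for all $J\subset V$ fails with exponentially small probability.

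Consider a superset $\p'\ne\p$ with union $V'$, and put $J\eq V\cap V'$ and $d\eq s\ell-|J|$. For each $d$ there are $O(t^d)$ such supersets. If $d=0$, take $P\in\p\setminus\p'$. A row whose restriction to $V$ is the indicator of $P$ distinguishes $\p$ from $\p'$, and the probability that there is no such row is exponentially small.

If $d\ge1$, condition on the columns in $V$ and assume the event above. The components of $\mathbf r(\p',X)$ are then independent. The law of the $i$-th component depends only on the entries of row $i$ in $J$, in the same way for all $i$. By the nonnegativity of relative entropy and~\eqref{sh}, the probability that $\mathbf r(\p',X)=\mathbf r(\p,X)$ is at most
$$
2^{-N\hat H_J}\le2^{-N(d/(s\ell)-\delta)}.
$$
By the choice of $\delta$, this remains exponentially small after multiplication by $O(t^d)$. $\qquad\square$

\section{Appendix}

\textbf{Proof of Lemma 1.}\quad We use the change of measure formula for point processes~\cite[Chapter VI]{bre}. Let $\phi_u(v)\ge0$, $u\in[0,1]$, $v\in[t]$, be bounded and predictable with respect to the arrivals. Put
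$$
W[\phi]\eq\exp\Big(-\nu\int_0^1\sum_v\phi_u(v)\,du\Big)\prod_{\text{arrivals }(v,u)}(1+\phi_u(v)).
$$
Then $\Ex W[\phi]=1$, and under the probability measure with density $W[\phi]$ the arrivals at $v$ have intensity $\nu(1+\phi_u(v))$. It is clear from the definition that $W[\phi]W[\phi']=W[\phi+\phi']$ if $\phi$ and $\phi'$ are supported on disjoint sets of elements.

\medskip
{\em The new measure.}\quad Fix $L\in\G$ and put $\sigma\eq\Lambda^{-4}$. For $i\in T(L)$, let $\tau_i$ be the time of the first arrival in $B_i\setminus L$, with $\tau_i=\infty$ if there is none. Put
$$
a_i(u)\eq1-(1-\sigma)e^{-\lambda_i(1-u)},\qquad\xi_i(u)\eq\frac1{a_i(u)}-1,
$$
$$
\phi_u(v)=\phi^L_u(v)\eq\max\{b_i(v)\xi_i(u):\ i\in T(L),\ v\in B_i\setminus L,\ \tau_i\ge u\},
$$
where an empty maximum is $0$. In words, we speed up the arrivals in the rows that have not yet been met. The process $\phi$ is predictable, is supported on $V(L)\setminus L$, and depends only on the arrivals there. By~\eqref{reg} and~\eqref{b}, $0\le\phi\le r/\sigma\le\Lambda^7$. Denote by $\Pr_L$ and $\Ex_L$ the probability and expectation for the measure with density $W[\phi]$.

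\medskip
{\em All rows are met.}\quad Up to time $\tau_i$, the total intensity of the arrivals in $B_i\setminus L$ under $\Pr_L$ is at least
$$
\nu\big(r_i-\ell+(r_i-\ell/\alpha_i)\,\xi_i(u)\big)\ge\lambda_i(1+\xi_i(u))=\lambda_i/a_i(u),
$$
again by~\eqref{reg} and~\eqref{b}. Since $a_i'=-\lambda_i(1-a_i)$, the logarithmic derivative of $e^{-\lambda_iu}a_i(u)$ is $-\lambda_i/a_i(u)$. Therefore
\begin{equation}\label{surv}
\Pr\nolimits_L\{\tau_i>u\}\le e^{-\lambda_iu}\,a_i(u)/a_i(0).
\end{equation}
For $u=1$ the right side is at most $\sigma/(e^{\lambda_i}-1)\le\sigma/\lambda_i\le\Lambda^{-3}$. Moreover, $|T(L)|\le\Lambda^2$, and the total intensity of the arrivals in $L$ is $\ell\nu=o(1)$. So, with $\Pr_L$-probability $1-o(1)$,
\begin{equation}\label{e1}
S_1\cap L=\varnothing\quad\text{and}\quad S_1\cap B_i\ne\varnothing\ \text{ for all }i\in T(L).
\end{equation}

\medskip
{\em The total cost.}\quad Let $\psi(x)\eq(1+x)\ln(1+x)-x\ge0$ and
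$$
Z\eq\sum_{i\in T(L)}\frac{\lambda_i}{\alpha_i}\int_0^{\min\{\tau_i,1\}}\psi(\xi_i(u))\,du.
$$
Differentiation gives
$$
\big(e^{-\lambda_iu}a_i\ln a_i\big)'=\lambda_ie^{-\lambda_iu}(a_i-1-\ln a_i)=\lambda_ie^{-\lambda_iu}a_i\,\psi(\xi_i).
$$
Together with~\eqref{surv} and $a_i(0)\ge1-e^{-\lambda_i}$, this yields
$$
\Ex_LZ\le\sum_{i\in T(L)}\frac{e^{-\lambda_i}\sigma\ln\sigma-a_i(0)\ln a_i(0)}{\alpha_i\,a_i(0)}\le\sum_{i\in T(L)}\frac{g(\lambda_i)}{\alpha_i}\le(1-3\delta)\ell\Lambda.
$$
By Markov's inequality, with $\Pr_L$-probability at least $\delta$,
\begin{equation}\label{e2}
Z\le(1-2\delta)\ell\Lambda.
\end{equation}

\medskip
{\em The share of a set $F$.}\quad We have $\psi(0)=\psi'(0)=0$, and $\psi''(x)=1/(1+x)$ is positive and decreasing. Hence $\psi(bx)\le\max\{b,b^2\}\psi(x)$ for $b,x\ge0$. In particular, $\psi(b_i(v)\xi_i)\le b_i(v)\psi(\xi_i)/\alpha_i$. Bound $\psi(\phi_u(v))$ by the sum of these quantities over the rows with $\tau_i\ge u$. The last inequality in~\eqref{b} then gives, for every $F\subset[t]$,
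\begin{equation}\label{share}
\nu\int_0^1\sum_{v\in F}\psi(\phi_u(v))\,du\le\frac{\rk(L,F)}{(1-\eta)\ell}\,Z.
\end{equation}

Let $W_F\eq W[\phi\mathbf 1_F]$, $\beta\eq\Lambda^{-1/2}$ and $\chi(x)\eq(1+x)^{1+\beta}-1-(1+\beta)x$. Define $\tilde\phi$ to be $(1+\phi)^{1+\beta}-1$ on $F$ and $\phi$ outside $F$. Then
$$
\Ex_L\Big[W_F^{\,\beta}\exp\Big(-\nu\int_0^1\sum_{v\in F}\chi(\phi_u(v))\,du\Big)\Big]=\Ex W[\tilde\phi]=1.
$$
By Markov's inequality and the union bound, with $\Pr_L$-probability at least $1-|\K(L)|\exp(-\Lambda^{1/4})=1-o(1)$,
\begin{equation}\label{e3}
\beta\ln W_F\le\nu\int_0^1\sum_{v\in F}\chi(\phi_u(v))\,du+\Lambda^{1/4}\quad\text{for all }F\in\K(L).
\end{equation}
Comparing second derivatives, we see that for $0\le x\le\Lambda^7$,
$$
\chi(x)\le\beta(1+\beta)(1+\Lambda^7)^\beta\,\psi(x)=(1+o(1))\,\beta\,\psi(x).
$$
Hence \eqref{e2}, \eqref{share} and~\eqref{e3} together imply
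\begin{equation}\label{WF}
W_F\le s^{(1-2\delta)\rk(L,F)+o(1)}\quad\text{for all }F\in\K(L).
\end{equation}

\medskip
{\em The variables $Y_L$.}\quad Let $Y_L\eq W[\phi^L]$ if \eqref{e1}, \eqref{e2} and~\eqref{e3} all hold, and $Y_L\eq0$ otherwise. These three events depend only on the arrivals in $V(L)$, so (i) follows from~\eqref{e1} and condition~(a). The expectation of $Y_L$ is the $\Pr_L$-probability of their intersection. It is at least $\delta-o(1)$, which proves (ii).

Under the assumption of (iii), the sets $V(L)\setminus F$ and $V(L')$ are disjoint. Factor $W[\phi^L]=W_F\,W[\phi^L\mathbf 1_{[t]\setminus F}]$, and use~\eqref{WF} and $Y_{L'}\le W[\phi^{L'}]$. We get
$$
Y_LY_{L'}\le s^{(1-2\delta)\rk(L,F)+o(1)}\;W\big[\phi^L\mathbf 1_{[t]\setminus F}+\phi^{L'}\big].
$$
The last factor has expectation $1$, and (iii) follows. $\qquad\square$

\medskip
\textbf{Proof of Lemma 2.}\quad Let $Q_i$ be the probability that a word has a $1$ in position $i$. Let $J$ be the support of $\x_1\wedge\dots\wedge\x_{\ell-1}$. It is independent of $\y$, and $\Pr\{i\in J\}=Q_i^{\ell-1}$. Write $\y|_J$ for the restriction of $\y$ to $J$, and put
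$$
\Phi_J\eq\Pr\{\y|_J\succeq\x_\ell|_J\mid\y,J\}.
$$
Then $\Phi=\Ex[\Phi_J\mid\y]$, so $\Ex[-\log_2\Phi]\le\Ex[-\log_2\Phi_J]$ by Jensen's inequality. An independent copy $\y'$ of $\y$ is a disjunction of $s$ independent words, whence
$$
\Phi_J^{\,s}=\Pr\{\y|_J\succeq\y'|_J\mid\y,J\}\ge\Pr\{\y|_J=\y'|_J\mid\y,J\}.
$$
Taking logarithms and averaging over $\y$ with $J$ fixed, we obtain
$$
s\,\Ex[-\log_2\Phi_J\mid J]\le H(\y|_J)\le\sum_{i\in J}h\big((1-Q_i)^s\big).
$$
It remains to average over $J$. $\qquad\square$

\medskip
\textbf{Proof of Proposition 1.}\quad Let $s\ge2$ and $0<Q<1$, and put $w\eq(1-Q)^s$ and $z\eq\min\{Q,w\}$. Let $M$ be the number of positions of the fixed set at which the first $\ell-1$ words all equal~$1$. Then $M\le\lceil zN\rceil$ and $\Ex M=(wQ^{\ell-1}+o(1))N$ as $N\to\infty$. The last word vanishes on these positions with probability
$$
\prod_{j=0}^{M-1}\Big(1-\frac{\lfloor QN\rfloor}{N-j}\Big)\ge\Big(1-\frac Q{1-z}\Big)^M.
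$$
By Jensen's inequality,
$$
\mathcal D(Q)\le-wQ^{\ell-1}\log_2\Big(1-\frac Q{1-z}\Big).
$$
Now let $s\to\infty$. If $Q\le s^{-1/2}$, the right side is at most $(1+o(1))Q^\ell e^{-sQ}\log_2e$, and $Q^\ell e^{-sQ}\le(\ell/e)^\ell s^{-\ell}$. If $Q>s^{-1/2}$, then $z\le w\le(1-Q)/2$ for large $s$, and the right side is at most
$$
(1-Q)^s\log_2\frac2{1-Q}\le2(1-Q)^{s-1}=o(s^{-\ell}).
$$
Thus $\underline C(s,\ell)\le(1+o(1))(\ell/e)^\ell\log_2e/(\ell s^\ell)$. $\qquad\square$

\end{document}
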